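\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{procedure}{Procedure}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb E}
\newcommand{\FDR}{\mathrm{FDR}}
\newcommand{\FDP}{\mathrm{FDP}}

\title{Sharp Limits of False Discovery Rate Control in Ordered Sequential Testing: Monotone Procedures under Positive Regression Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the thresholds of an ordered sequential test can be raised before false discovery rate (FDR) control is lost under positive regression dependence (PRDS). For thresholds that are proportional to the level $\alpha$ and are nondecreasing functions of the earlier decisions, the supremum of $\FDR/\alpha$ over levels and distributions is the value of a finite linear program. This value is the same under full and history-based PRDS. We solve the program for the small-level limit of the position-dependent procedure of Grandhi, Guo, Loh and Sarkar, which is known to be valid under independence. Under either form of PRDS, the FDR of that procedure is always below $(e-1)\alpha$. It is at most $\alpha/(1-\alpha)$ if at least $\pi^*(m+1)$ of the $m$ hypotheses are true, where $\pi^*\approx0.684$. Both constants are sharp as $\alpha\to0$ and $m\to\infty$. We then give a procedure that is valid under history-based PRDS and uniformly improves equal-allocation LOND. To first order in $\alpha$, it keeps the position-dependent thresholds for the first $\lceil m/2\rceil$ discoveries, and at least a fraction $1/(e-1)$ of them afterwards. No procedure that is PRDS-valid at all small levels, even an offline one, can raise this fraction uniformly in $m$ or lengthen the initial stretch by more than one discovery.
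\end{abstract}

\section{Introduction}
\label{s:intro}

When hypotheses arrive in a planned order and each must be decided on arrival, it is natural to let early discoveries raise later thresholds. Under the false discovery rate (FDR) criterion of \citet{BH95}, there are two reasons for doing so. A discovery enlarges the denominator of the false discovery proportion, and it suggests that fewer of the $m$ hypotheses are true nulls. The first effect can be used safely under positive dependence. This paper concerns how much of the second can be used as well.

The LOND procedure of \citet{JM15} uses the first effect. With equal allocations, it tests at level $\alpha(r+1)/m$ after $r$ rejections. It controls the FDR under positive regression dependence on a subset, or PRDS \citep{BY01,ZRJ21}. Building on \citet{LGSF17}, \citet{GGLS26} introduced a position-dependent procedure that uses both effects. Its thresholds are close to $\alpha(r+1)/(m-r)$ for small $\alpha$, as are the offline step-down constants of \citet{GBS09}, and it controls the FDR under independence. \citet{GGLS26} also formulated a history-based version of PRDS, under which they obtained guarantees for the linear rule and for a fallback rule. These results leave open whether the position-dependent procedure needs independence, and whether a different argument could justify larger thresholds under PRDS.

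Some limits on improvement are known. \citet[Theorem~3.1]{LGSF17} used identical null $p$-values to show that their fixed-sequence rule, which stops at the first non-rejection, cannot be enlarged under PRDS. Their Remark~4.1 shows that a rejection-count rule designed for independence can fail under negative dependence. For offline testing, \citet{GR08} obtained sharp bounds under arbitrary dependence, and \citet{HJ15} showed that adaptive step-up tests can fail under PRDS. We are not aware of an exact worst-case analysis under PRDS for adaptive sequential rules that continue after non-rejections.

Our first result supplies such an analysis for a whole class. Suppose the thresholds are proportional to $\alpha$ and are nondecreasing functions of the preceding decisions. Then the supremum of $\FDR/\alpha$ over levels and PRDS distributions is the value of a finite linear program. The upper bound comes from the dependency-control inequality of \citet{BR08}. The lower bound turns a solution of the dual program into a PRDS distribution. Thus, whenever a procedure in this class is PRDS-valid at all levels, its validity follows from one use of that inequality for each true null.

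We next solve the program for the small-level limit of the position-dependent procedure, for every $m$ and every number of true nulls. There is no first-order inflation of the FDR when the null proportion exceeds $\pi^*\approx0.684$ and $m$ is large. Below this proportion, control fails at small levels. The inflation factor is always less than $e-1$, and no smaller constant suffices.

Dividing the level by $e-1$ restores control, but it gives smaller thresholds than LOND when discoveries are few. We remove this drawback by replacing $m-r$ with the median of $m-r$, $(m+1)/2$ and $(e-1)(m-r)$. The resulting procedure is valid under history-based PRDS at every level and contains equal-allocation LOND. Small-level lower bounds, which apply to arbitrary procedures, show that neither of the constants $1/2$ and $e-1$ can be reduced for all $m$.

Section~\ref{s:setup} fixes the setting and relates our tools to earlier work. Section~\ref{s:lp} states the characterization, Section~\ref{s:count} applies it to rejection-count procedures, and Section~\ref{s:discussion} describes what remains open. The appendices contain the proofs.

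\section{Problem Formulation and Related Work}
\label{s:setup}

\subsection{Notation and error criteria}

We adopt the framework of \citet{GGLS26}. Hypotheses $H_1,\ldots,H_m$ have $p$-values $P_1,\ldots,P_m$, and $I_0$ indexes the true nulls. Write $n=|I_0|$ and $s=m-n$. We assume $n\ge1$, since the FDR is zero otherwise. A threshold $T_i\in[0,1]$ is set before $P_i$ is seen, and the decision is $D_i=\mathbf 1\{T_i>0,\ P_i\le T_i\}$. The ratio $D_i/T_i$ is read as zero when $D_i=0$. Put
\[
R_k=\sum_{i\le k}D_i,\qquad
\FDP(k)=\frac{\sum_{i\in I_0,\,i\le k}D_i}{R_k\vee1},\qquad
\FDR=\E[\FDP(m)].
\]
For a decision path $d\in\{0,1\}^m$ and a null set $I$, the false discovery proportion is
\[
f_I(d)=\frac{\sum_{i\in I}d_i}{(\sum_{i=1}^m d_i)\vee1}.
\]

\subsection{Threshold structures}
\label{s:structures}

\begin{definition}[Monotone procedures and profiles]
A procedure is \emph{monotone} if each $T_i$ is a deterministic, coordinatewise nondecreasing function of $(D_1,\ldots,D_{i-1})$. A \emph{monotone profile} $t$ consists of coordinatewise nondecreasing functions $t_i:\{0,1\}^{i-1}\to[0,\infty)$, $i=1,\ldots,m$. At level $\alpha>0$ it defines the procedure
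\[
T_i=\min\{1,\alpha\,t_i(D_1,\ldots,D_{i-1})\}.
\]
\end{definition}

We abbreviate $t_i(d_1,\ldots,d_{i-1})$ to $t_i(d)$. Let $\mathcal D$ be the set of paths $d$ such that $t_i(d)>0$ whenever $d_i=1$. The realized path always belongs to $\mathcal D$.

For nonnegative weights $\omega_i$ summing to one, and $r=\sum_{j<i}d_j$, LOND and the PRDS fallback rule of \citet{GGLS26} have the respective monotone profiles
\begin{equation}
\label{eq:known}
(r+1)\omega_i
\qquad\text{and}\qquad
\Bigl(1+\frac{r}{m-i+1}\Bigr)\sum_{j=1}^{i}\omega_j\prod_{l=j}^{i-1}d_l .
\end{equation}
The \emph{position-dependent procedure} at level $\alpha\in(0,1)$ uses $T_i=\widetilde\alpha_i(R_{i-1})$, where
\[
\widetilde\alpha_i(r)=\frac{(r+1)\alpha}{i\alpha+(m-r)(1-\alpha)} .
\]
It is monotone. Its denominator lies between $(m-r)(1-\alpha)$ and $(m-r)(1+m\alpha)$, so
\begin{equation}
\label{eq:sandwich}
\frac{\alpha}{1+m\alpha}\,\theta(r)\le\widetilde\alpha_i(r)\le\frac{\alpha}{1-\alpha}\,\theta(r),
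\qquad \theta(r)=\frac{r+1}{m-r}.
\end{equation}

One procedure \emph{contains} another if it makes all of the other's rejections on every input. By induction on $i$, a monotone procedure contains any procedure whose threshold is no larger at each decision history.

\subsection{Marginal validity and dependence conditions}

Except in Remark~\ref{rem:pltdn}, we assume that $\Pr(P_i\le u)\le u$ for all $i\in I_0$ and $u\in[0,1]$.

\begin{definition}[Full and history-based PRDS]
The $p$-values are \emph{fully PRDS} \citep{BY01} if $\E[\psi(P_1,\ldots,P_m)\mid P_i=u]$ is nondecreasing in $u$. They satisfy \emph{history-based PRDS} \citep{GGLS26} if $\E[\psi(P_1,\ldots,P_{i-1})\mid P_i\le u]$ is nondecreasing in $u$ wherever it is defined. In both cases the requirement applies to every $i\in I_0$ and every bounded, measurable, coordinatewise nondecreasing $\psi$.
\end{definition}

Full PRDS implies history-based PRDS. Our upper bounds assume only the weaker condition, and our examples satisfy the stronger one. Let $\mathcal Q(m,n)$ be the class of fully PRDS distributions in which the first $s$ hypotheses are false with $p$-values equal to zero, and the last $n$ are true with exactly uniform $p$-values.

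\subsection{Technical connections with closure methods}

For a monotone procedure, the inequality of \citet[Lemma~3.2(ii)]{BR08} says that $D_i/T_i$ has mean at most one under $H_i$, so it is an e-value. Bounding the FDP by a combination of e-values chosen separately for each null set is an instance of the e-closure principle of \citet{Xu25}. Its online form \citep{XFR26} also bounds the expected maximum of the FDP. \citet{Goeman26} and \citet{Ramdas26} combined e-closure with such ratios to improve the offline Benjamini--Hochberg procedure under PRDS. The sufficiency part of Theorem~\ref{thm:lp} below is an application of these ideas.

The necessity part is of a different kind. E-closure represents every valid procedure, but it does so through unrestricted e-values, and so gives no finite test of PRDS validity. The complete-class results of \citet{SW26} concern procedures whose inputs are e-values. We show that, for monotone profiles under PRDS, fixed linear combinations of the ratios $D_i/T_i$ are all that is needed. The positive-dependence guarantees of \citet{Fisher24} also assume conditional super-uniformity, and therefore concern a smaller model.

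\section{Monotone Procedures under PRDS}
\label{s:lp}

For a monotone profile $t$ and a nonempty $I\subseteq\{1,\ldots,m\}$, define
\begin{equation}
\label{eq:lp}
K(t,I)=\min\Biggl\{\sum_{i\in I}\lambda_i\ :\ \lambda_i\ge0,\quad
\sum_{i\in I:\,d_i=1}\frac{\lambda_i}{t_i(d)}\ge f_I(d)\ \text{ for all }d\in\mathcal D\Biggr\}.
\end{equation}
We call a feasible $\lambda$ a \emph{certificate}. Any vector with sufficiently large entries is one, so the minimum exists.

\begin{theorem}[Exact inflation factor]
\label{thm:lp}
Let $t$ be a monotone profile.
\begin{enumerate}
\item[(i)] Under history-based PRDS, its procedure at any level $\alpha>0$ satisfies
\[
\E\Bigl[\max_{k\le m}\FDP(k)\Bigr]\le\alpha K(t,I_0).
\]
So does every monotone procedure with $T_i\le\alpha\,t_i(D_1,\ldots,D_{i-1})$ for all $i$.
\item[(ii)] For every nonempty $I$, there is a fully PRDS distribution with $I_0=I$ and uniform null $p$-values under which $\FDR/\alpha\to K(t,I)$ as $\alpha\to0$. This distribution does not depend on $\alpha$.
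\end{enumerate}
\end{theorem}

Appendix~\ref{app:lp} contains the proof. The dual of \eqref{eq:lp} assigns a mass to each decision path. We attach an independent exponential shock to each path of positive mass, in such a way that a single small shock makes the procedure follow that path.

\begin{corollary}[Characterization of validity]
\label{cor:char}
For a monotone profile $t$, the following are equivalent.
\begin{enumerate}
\item[(a)] Along some sequence of levels tending to zero, $\FDR\le\alpha$ for every null set and every fully PRDS distribution with uniform null $p$-values.
\item[(b)] $K(t,I)\le1$ for every nonempty $I$.
\item[(c)] At every level, $\E[\max_{k\le m}\FDP(k)]\le\alpha$ under history-based PRDS.
\end{enumerate}
\end{corollary}

Indeed, Theorem~\ref{thm:lp}(ii) shows that (a) implies (b), Theorem~\ref{thm:lp}(i) shows that (b) implies (c), and (c) includes (a). Consequently, no additional profile becomes valid if one strengthens history-based PRDS to full PRDS, requires exactly uniform nulls, or asks only for terminal control.

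\begin{remark}[Certificates for the established rules]
For LOND, $\lambda_i=\omega_i$ is a certificate. For the fallback rule, the proof of \citet{GGLS26} amounts to giving each true null its own weight together with the weights of the false nulls immediately before it. The two rules cannot in general be merged by taking the larger profile in \eqref{eq:known}. For $\omega=(0.1,0.9,0)$ and $I=\{2,3\}$, the path $(1,1,1)$ then requires $\lambda_2/1.8+\lambda_3/3\ge2/3$, so $K(t,I)\ge6/5$.
\end{remark}

\section{Rejection-Count Procedures under PRDS}
\label{s:count}

\subsection{The Position-Dependent Procedure}

Let $W(m,n,\alpha)$ be the supremum of the FDR of the position-dependent procedure over all null sets of size $n$ and all distributions satisfying history-based PRDS. Put $b_j=(n+1-j)/(s+j)$, and let $x_1^*,\ldots,x_n^*$ solve the triangular system
\begin{equation}
\label{eq:system}
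\sum_{j=1}^{v}b_j\,x^*_{v+1-j}
=\max\Biggl\{\frac{v}{s+v},\ \frac1n\sum_{j=1}^{v}b_j\Biggr\},
\qquad v=1,\ldots,n.
\end{equation}
Define $\kappa(m,n)=x_1^*+\cdots+x_n^*$. For instance, $\kappa(m,2)=5/4-3/(4m)$ for $m\ge3$. Let $\pi^*=0.6838\ldots$ be the unique root in $(0,1)$ of $\pi+\pi^2=-\log(1-\pi)$.

\begin{theorem}[Sharp bounds for the position-dependent procedure]
\label{thm:position}
Let $1\le n\le m$.
\begin{enumerate}
\item[(i)] For all $\alpha\in(0,1)$,
\[
W(m,n,\alpha)\le\kappa(m,n)\,\frac{\alpha}{1-\alpha}.
\]
Under some distribution in $\mathcal Q(m,n)$, $\FDR/\alpha\to\kappa(m,n)$ as $\alpha\to0$.

\item[(ii)] We have $\kappa(m,n)\ge1$, with equality if and only if
\begin{equation}
\label{eq:criterion}
\sum_{j=1}^{n}\frac{j}{m+1-j}\ge\frac{n^2}{m}.
\end{equation}
This condition holds whenever $n\ge\pi^*(m+1)$. If $m\to\infty$ and $n/m\to\pi\in(0,\pi^*)$, then $\liminf\kappa(m,n)>1$.

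\item[(iii)] For $\alpha\le3/5$,
\[
W(m,n,\alpha)\le\bigl\{(1+1/n)^n-1\bigr\}\alpha,
\]
and $\kappa(m,n)\to(1+1/n)^n-1$ as $m\to\infty$ with $n$ fixed. Consequently $W(m,n,\alpha)<(e-1)\alpha$ for all $m$, $n$ and $\alpha\in(0,1)$, and no smaller constant has this property.

\item[(iv)] If $s\ge1$, then
\[
\liminf_{\alpha\to0}\ \inf_{N\in\{1,2,\ldots\}}\frac{W(Nm,Nn,\alpha)}{\alpha}\ge\frac{s}{s+1}\,\kappa(m,n).
\]
\end{enumerate}
\end{theorem}

The argument occupies Appendices~\ref{app:reduction} and~\ref{app:position}. A rearrangement reduces the $2^m$ constraints in \eqref{eq:lp} to $n$ convolution inequalities on a nondecreasing sequence. A comparison principle then identifies the optimal sequence.

\begin{remark}[Role of independence]
Independence cannot be replaced by PRDS in Theorem~1 of \citet{GGLS26}, even for four hypotheses, since $\kappa(4,2)=17/16$. First-order failure does, however, require many false nulls. If $n\ge\pi^*(m+1)$, the procedure at nominal level $0.05$ has FDR at most $1/19<0.053$ under history-based PRDS. Part~(iv) shows that the lower bounds do not require $\alpha$ to be small relative to $1/m$. They persist, up to the factor $s/(s+1)$, at a fixed small level as the horizon grows.
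\end{remark}

\subsection{A Median-Calibrated Procedure}

Theorem~\ref{thm:position}(ii) suggests that a correction is needed only after many rejections.

\begin{procedure}[Median-calibrated rejection-count procedure]
\label{proc:median}
For $r=0,\ldots,m-1$, let
\begin{equation}
\label{eq:median}
g(r)=\operatorname{median}\Bigl\{m-r,\ \frac{m+1}{2},\ (e-1)(m-r)\Bigr\}.
\end{equation}
For $i=1,\ldots,m$, reject $H_i$ if $P_i\le\min\{1,\alpha(R_{i-1}+1)/g(R_{i-1})\}$.
\end{procedure}

\begin{theorem}[FDR control and containment]
\label{thm:median}
For all $m$ and $\alpha\in(0,1)$, Procedure~\ref{proc:median} satisfies $\E[\max_{k\le m}\FDP(k)]\le\alpha$ under history-based PRDS. On every input it makes
\begin{enumerate}
\item[(a)] all rejections of equal-allocation LOND at level $\alpha$;
\item[(b)] all rejections of the position-dependent procedure at level $\alpha/(e-1+\alpha)$;
\item[(c)] the first $\lceil m/2\rceil$ rejections of the position-dependent procedure at level $\alpha/(1+\alpha)$.
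\end{enumerate}
\end{theorem}

Here and below, ``the first $k$ rejections'' means all of them if there are fewer than $k$. The proof, in Appendix~\ref{app:median}, uses a geometric certificate when true nulls are scarce and a constant certificate otherwise.

\begin{remark}[Comparison with LOND]
Before truncation at one, the thresholds are those of equal-allocation LOND multiplied by $m/g(r)$. This factor exceeds one from the first discovery onward. For large $m$, it is close to two at $r=m/2$ and equals $m/(e-1)$ at $r=m-1$. The gain is small when only a small fraction of the hypotheses is rejected.
\end{remark}

\begin{remark}[Extension to PLTDN]
\label{rem:pltdn}
The history-based PLTDN condition of \citet{GGLS26} states that $\Pr(P_i\le u,A)/u$ is nonincreasing in $u$, for each $i\in I_0$ and each decreasing event $A$ in $(P_1,\ldots,P_{i-1})$. Suppose that it holds, and that some $a\in(0,1]$ satisfies $\Pr(P_i\le a)\le\alpha/m$ for all $i\in I_0$. Then Procedure~\ref{proc:median}, with $ma$ in place of $\alpha$, has FDR at most $\alpha$; see Appendix~\ref{app:median}. It contains the linear rule of those authors with common allocation $a$.
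\end{remark}

\subsection{Limits for Arbitrary Procedures}

The next result shows that little more than (b) and (c) of Theorem~\ref{thm:median} is possible. The competing procedure may be randomized or nonmonotone, and it may see all $p$-values before deciding.

\begin{theorem}[Limits on improvement]
\label{thm:limits}
Fix $m$. For all sufficiently small $\alpha$, let $\mathcal R_\alpha$ be a multiple testing procedure whose FDR is at most $\alpha$ on $\mathcal Q(m,n)$ for every $n$. Let $\beta=\beta(\alpha)$ satisfy $\beta/\alpha\to\gamma\in(0,\infty)$ as $\alpha\to0$.
\begin{enumerate}
\item[(i)] If each $\mathcal R_\alpha$ contains the position-dependent procedure at level $\beta$, then $\gamma\le1/\max_n\kappa(m,n)$. This bound tends to $1/(e-1)$ as $m\to\infty$.
\item[(ii)] Suppose $\gamma=1$ and $k\le m$. If each $\mathcal R_\alpha$ always makes the first $k$ rejections of the position-dependent procedure at level $\beta$, then $k\le\lceil m/2\rceil+1$.
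\end{enumerate}
\end{theorem}

Appendix~\ref{app:limits} gives the proof. In the examples used there, every false null is already rejected, so further rejections can only increase the FDP.

\subsection{Illustration and Summary}

Loss of control also occurs at a conventional level, as an exact calculation shows.

\begin{example}[Five hypotheses at level $0.05$]
\label{ex:five}
Let $m=5$, $I_0=\{4,5\}$ and $P_1=P_2=P_3=0$. The position-dependent procedure tests $H_4$ at $2/21$. It then tests $H_5$ at $5/24$ if $H_4$ was rejected, and at $4/43$ otherwise. Let $P_4$ be uniform. For $P_4\le2/21$, let $P_5$ be conditionally uniform on $[0,5/24]$. For all larger values of $P_4$, give $P_5$ the common conditional law that makes it marginally uniform.

Partition the unit square at $P_4=2/21$ and $P_5=5/24$. The joint density is constant on each of the four cells and vanishes on $\{P_4\le2/21,\ P_5>5/24\}$. Each variable is therefore stochastically increasing in the other, and the distribution belongs to $\mathcal Q(5,2)$. Nevertheless,
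\[
\FDR=\frac25\cdot\frac2{21}+\frac14\cdot\frac4{43}\Bigl(1-\frac{2/21}{5/24}\Bigr)=0.0507\ldots>0.05 .
\]
\end{example}

Table~\ref{tab:summary} collects the guarantees.

\begin{table}[htbp]
\centering
\caption{Rejection-count procedures under history-based PRDS.}
\label{tab:summary}
\small
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
\hline
Procedure & Threshold as $\alpha\to0$ & True nulls & FDR bound\\
\hline
Equal-allocation LOND (known) & $\alpha(r+1)/m$ & any $n$ & $\alpha n/m$\\
Position-dependent & $\alpha(r+1)/(m-r)$ & $n\ge\pi^*(m+1)$ & $\alpha/(1-\alpha)$\\
Position-dependent & $\alpha(r+1)/(m-r)$ & any $n$ & $(e-1)\alpha$\\
Median-calibrated & $\alpha(r+1)/g(r)$ & any $n$ & $\alpha$\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusions}
\label{s:discussion}

For a monotone profile, finitely many linear inequalities decide whether the FDR is controlled at all levels under PRDS. When they have no solution, the dual program yields a counterexample. Applied to rejection counts, this shows that sequential adaptation to the number of true nulls is free, to first order in $\alpha$, until about half of the hypotheses have been rejected. Full adaptation costs a factor that approaches $e-1$.

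The upper bounds hold in finite samples, whereas the matching lower bounds are limits as $\alpha\to0$. We have not determined $W(m,n,\alpha)$ at a fixed level. At $\alpha=0.05$, Example~\ref{ex:five} and Theorem~\ref{thm:position} place its supremum between $0.0507$ and $0.086$. Likewise, a rule calibrated for a single level may be valid without having a certificate of total weight one. We do not claim that Procedure~\ref{proc:median} is admissible, or that it contains the fallback rule or LOND with unequal allocations.

Two extensions deserve study. Our least favorable distributions are not Gaussian, and the constants for positively correlated Gaussian statistics may be smaller. In addition, thresholds that use the values of earlier $p$-values, and not only the decisions, fall outside Theorem~\ref{thm:lp}.

\appendix

\section{Auxiliary probability bounds and proof of Theorem~\ref{thm:lp}}
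\label{app:lp}

The first lemma is a special case of \citet[Lemma~3.2(ii)]{BR08}. We include its short proof.

\begin{lemma}[Dependency control]
\label{lem:br}
Under history-based PRDS, every monotone procedure satisfies $\E[D_i/T_i]\le1$ for $i\in I_0$.
\end{lemma}

\begin{proof}
By induction, each $D_j$ is coordinatewise nonincreasing in $(P_1,\ldots,P_j)$. Hence $\{T_i\ge\tau\}$ is a decreasing event in $(P_1,\ldots,P_{i-1})$ for every $\tau$. Let $\tau_1<\cdots<\tau_L$ be the positive possible values of $T_i$ for which $\Pr(P_i\le\tau_l)>0$. Other values contribute nothing to the expectation. Put $u_l=\Pr(T_i\ge\tau_l\mid P_i\le\tau_l)$ and $u_{L+1}=0$. Marginal validity, followed by history-based PRDS, gives
\[
\frac{\Pr(T_i=\tau_l,\ P_i\le\tau_l)}{\tau_l}
\le\Pr(T_i=\tau_l\mid P_i\le\tau_l)\le u_l-u_{l+1}.
\]
Summing over $l$ yields $\E[D_i/T_i]\le u_1\le1$.
\end{proof}

Our examples are min-stable distributions built from exponential shocks, in the manner of \citet{MO67}. Stochastic monotonicity of bivariate extreme-value laws is due to \citet{GG00}. We verify the multivariate statement that we need directly.

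\begin{lemma}[Shock distributions]
\label{lem:shock}
Let $(E_a)$ be finitely many independent standard exponential variables. Let $w_{aj}\ge0$ satisfy $\sum_aw_{aj}>0$ for all $j$, and $\sum_aw_{ai}=1$ for $i\in I$. Define
\[
Y_j=\min_{a:\,w_{aj}>0}\frac{E_a}{w_{aj}},\qquad P_j=1-e^{-Y_j}.
\]
Then $P_i$ is uniform for $i\in I$, and the vector is fully PRDS with $I_0=I$.
\end{lemma}

\begin{proof}
Fix $i\in I$. The minimum $Y_i$ is standard exponential, and it is independent of the index $A$ that attains it. Put $E_a'=E_a-w_{ai}Y_i$. Given $(Y_i,A)$, we have $E'_A=0$, and by lack of memory the remaining $E'_a$ are independent standard exponentials. Thus the vector $(E_a')$ is independent of $Y_i$. For fixed $(E'_a)$, every
\[
Y_j=\min_{a:\,w_{aj}>0}\frac{E_a'+w_{ai}Y_i}{w_{aj}}
\]
is nondecreasing in $Y_i$. This proves the PRDS property.
\end{proof}

\begin{lemma}[Realizing a dual solution]
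\label{lem:realize}
Let $t$ be a monotone profile, let $I$ be nonempty, and let $\mathcal D'\subseteq\mathcal D$. Let $K'$ be the value of \eqref{eq:lp} when only the constraints for $d\in\mathcal D'$ are imposed, and let $D^\alpha$ be the decision path at level $\alpha$. There is a fully PRDS distribution with $I_0=I$ and uniform nulls such that
\[
\liminf_{\alpha\to0}\frac1\alpha\,\E\bigl[f_I(D^\alpha)\mathbf 1\{D^\alpha\in\mathcal D'\}\bigr]\ge K'.
\]
If $I=\{s+1,\ldots,m\}$ and every path in $\mathcal D'$ begins with $s$ ones, the distribution can be chosen in $\mathcal Q(m,n)$.
\end{lemma}

\begin{proof}
Linear programming duality provides numbers $\mu_d\ge0$, $d\in\mathcal D'$, with
\[
\sum_{d:\,d_i=1}\frac{\mu_d}{t_i(d)}\le1\quad(i\in I),
\qquad
\sum_d\mu_df_I(d)=K'.
\]
In Lemma~\ref{lem:shock}, take one shock $E_d$ for each $d$ with $\mu_d>0$. Set $w_{dj}=\mu_d/t_j(d)$ if $d_j=1$, and $w_{dj}=0$ otherwise. For each $j$, add a shock acting on coordinate $j$ alone, with weight $1-\sum_dw_{dj}$ if $j\in I$ and weight $2$ otherwise. The resulting distribution is fully PRDS with uniform nulls.

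Let $\bar t$ be the largest value of the profile and $\bar w$ the largest weight. Choose $C$ larger than $2\bar t\bar w$ and than every $\mu_d$. For $\mu_d>0$, the events
\[
B_d=\{E_d\le\alpha\mu_d,\ E_a>C\alpha\text{ for all other shocks }a\}
\]
are disjoint, and $\Pr(B_d)/\alpha\to\mu_d$ as $\alpha\to0$.

Suppose that $\alpha\bar t\le1/2$ and that $B_d$ occurs. If $d_j=1$, then $P_j\le Y_j\le E_d/w_{dj}\le\alpha t_j(d)$. If $d_j=0$, then $Y_j>C\alpha/\bar w>2\alpha\bar t$, and therefore
\[
P_j>1-e^{-2\alpha\bar t}\ge\alpha\bar t\ge\alpha t_j(d).
\]
Induction on $j$ gives $D^\alpha=d$ on $B_d$. The expectation in the statement is thus at least $\sum_d\Pr(B_d)f_I(d)$, which proves the first claim.

For the second claim, replace $P_1,\ldots,P_s$ by zero. This preserves full PRDS and leaves the decisions on each $B_d$ unchanged.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Let $\lambda$ be an optimal certificate for $I_0$, and consider a monotone procedure with $T_i\le\alpha t_i(D)$. For each $k$, the path $(D_1,\ldots,D_k,0,\ldots,0)$ lies in $\mathcal D$. Hence
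\begin{equation}
\label{eq:pathwise}
\FDP(k)\le\sum_{i\in I_0,\ i\le k,\ D_i=1}\frac{\lambda_i}{t_i(D)}
\le\alpha\sum_{i\in I_0}\lambda_i\frac{D_i}{T_i}.
\end{equation}
The right side does not depend on $k$, so Lemma~\ref{lem:br} proves (i). Part (ii) follows from (i) and Lemma~\ref{lem:realize} with $\mathcal D'=\mathcal D$.
\end{proof}

\section{A reduction for rejection-count profiles}
\label{app:reduction}

Let $g$ be any positive nonincreasing function on $\{0,\ldots,m-1\}$. Consider the monotone profile $t$ that equals $(r+1)/g(r)$ after $r$ rejections. Fix $n$, and define
\[
b_j=\frac{g(s+j-1)}{s+j},\qquad
(b*x)_v=\sum_{j=1}^{v}b_jx_{v+1-j},\qquad j,v=1,\ldots,n.
\]
The $b_j$ are positive and decreasing. For $g(r)=m-r$ they agree with those in \eqref{eq:system}. Call $x\in\mathbb R^n$ \emph{feasible} if
\[
0\le x_1\le\cdots\le x_n,\qquad (b*x)_v\ge\frac{v}{s+v}\quad(v=1,\ldots,n),
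\]
and let $\kappa_g$ be the minimum of $\sum_vx_v$ over feasible $x$.

\begin{lemma}[Reduction to $n$ convolution inequalities]
\label{lem:reduction}
We have $K(t,I)\le\kappa_g$ whenever $|I|=n$. Under some distribution in $\mathcal Q(m,n)$, $\FDR/\alpha\to\kappa_g$ as $\alpha\to0$.
\end{lemma}

\begin{proof}
Let $x$ be feasible, and give weight $x_{n+1-\ell}$ to the $\ell$th true null. Consider a path that rejects $S\le s$ false nulls and $v\ge1$ true nulls. The $j$th rejected true null has rank at most $n-v+j$ among the true nulls, so its weight is at least $x_{v+1-j}$. It is preceded by $r\le S+j-1$ rejections, so the reciprocal of its profile value is
\[
\frac{g(r)}{r+1}\ge\frac{g(s+j-1)}{S+j}=b_j\,\frac{s+j}{S+j}\ge b_j\,\frac{s+v}{S+v}.
\]
The left side of the constraint in \eqref{eq:lp} is therefore at least
\[
\frac{s+v}{S+v}\,(b*x)_v\ge\frac{v}{S+v}.
\]
Thus the weights form a certificate, which proves the first claim.

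Next take $I=\{s+1,\ldots,m\}$, and let $\mathcal D'$ consist of all paths beginning with $s$ ones. Let $\lambda\ge0$ satisfy the constraints for $\mathcal D'$, and let $x_1\le\cdots\le x_n$ be its sorted entries. Consider the path in $\mathcal D'$ whose rejected true nulls $i_1<\cdots<i_v$ carry the weights $x_1,\ldots,x_v$ in some order. Since the $b_j$ decrease, the rearrangement inequality gives
\[
\frac{v}{s+v}\le\sum_{j=1}^vb_j\lambda_{i_j}\le(b*x)_v .
\]
Hence $x$ is feasible, and $K'\ge\kappa_g$ in Lemma~\ref{lem:realize}. That lemma, the first claim and Theorem~\ref{thm:lp}(i) give the limit.
\end{proof}

Two candidate sequences will be used. The first is the constant sequence $x_v=1/n$. It is feasible exactly when $\phi_v\le0$ for all $v$, where
\[
\phi_0=0,\qquad \phi_v=\frac{v}{s+v}-\frac1n\sum_{j=1}^vb_j\quad(v=1,\ldots,n).
\]
For $0\le v<n$ and $r=s+v\ge1$,
\begin{equation}
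\label{eq:increment}
\phi_{v+1}-\phi_v=\frac{s}{r(r+1)}-\frac{g(r)}{n(r+1)}=\frac{sn-rg(r)}{nr(r+1)} .
\end{equation}
The second is the geometric sequence $\xi_v=n^{-1}(1+1/n)^{v-1}$. It satisfies
\begin{equation}
\label{eq:geometric}
\sum_{j=1}^{v}(n+1-j)\,\xi_{v+1-j}=v\quad(v=1,\ldots,n),
\qquad
\sum_{v=1}^n\xi_v=\Bigl(1+\frac1n\Bigr)^n-1<e-1 .
\end{equation}
To check the first identity, note that its left side increases by $n\xi_v-\sum_{l<v}\xi_l=1$ in passing from $v-1$ to $v$.

\section{Proof of Theorem~\ref{thm:position}}
\label{app:position}

Throughout this appendix $g(r)=m-r$, so the profile is $\theta$.

\subsection{Solution of the reduced program}

Extend all sequences by zero to nonpositive indices. If $z$ has partial sums $Z_v$, summation by parts gives
\[
(b*z)_v=b_1Z_v-\sum_{j=1}^{v-1}(b_j-b_{j+1})Z_{v-j}.
\]
Because the $b_j$ decrease, induction on $v$ yields the comparison principle
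\begin{equation}
\label{eq:comparison}
(b*z)_v\ge0\ \text{ for all }v\le n
\quad\Longrightarrow\quad
Z_v\ge0\ \text{ for all }v\le n .
\end{equation}

Here $\phi_1=0$, and $sn-r(m-r)=(r-s)(r-n)$. For $1\le v<n$ and $r=s+v$, equation \eqref{eq:increment} becomes
\begin{equation}
\label{eq:increment-theta}
\phi_{v+1}-\phi_v=\frac1n\Bigl(1-\frac sr\Bigr)\Bigl(1-\frac{n+1}{r+1}\Bigr).
\end{equation}
These increments are nonpositive for $r\le n$, and positive and nondecreasing for $r>n$. It follows that $\phi_v^+=\max\{\phi_v,0\}$ is nondecreasing and convex in $v$.

Put $y_v=x_v^*-1/n$ for $v=1,\ldots,n$. Then \eqref{eq:system} reads $b*y=\phi^+$. The backward difference $\Delta$ commutes with convolution, so $b*\Delta^2y=\Delta^2\phi^+\ge0$. By \eqref{eq:comparison}, $\Delta y\ge0$. Thus $y$ is nonnegative and nondecreasing, and $x^*$ is feasible.

Now let $x$ be any feasible sequence. The constraint for $v=1$ gives $x_1\ge1/n$, so every $x_v\ge1/n$. Hence $(b*x)_v$ is at least each of the two terms in the maximum in \eqref{eq:system}, and $b*(x-x^*)\ge0$. By \eqref{eq:comparison}, $\sum_vx_v\ge\sum_vx_v^*$. We conclude that
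\begin{equation}
\label{eq:value}
\kappa_g=\kappa(m,n)=1+\sum_{v=1}^ny_v .
\end{equation}

\subsection{Completion of the proof}

\begin{proof}[Proof of part (i)]
The upper bound follows from the right inequality in \eqref{eq:sandwich}, Theorem~\ref{thm:lp}(i) at level $\alpha/(1-\alpha)$, Lemma~\ref{lem:reduction} and \eqref{eq:value}.

By the left inequality in \eqref{eq:sandwich}, the position-dependent procedure contains the procedure with profile $\theta$ at level $\alpha/(1+m\alpha)$. On $\mathcal Q(m,n)$ both reject all $s$ false nulls, so the larger rejection set has the larger FDP. The distribution in Lemma~\ref{lem:reduction} therefore gives $\liminf\FDR/\alpha\ge\kappa(m,n)$, and the upper bound makes this a limit.
\end{proof}

\begin{proof}[Proof of part (ii)]
Since $y\ge0$, we have $\kappa(m,n)\ge1$, with equality exactly when $\phi^+\equiv0$. As $\phi^+$ is nondecreasing, this means $\phi_n\le0$. That inequality is \eqref{eq:criterion}, because $\sum_{j=1}^n b_j=\sum_{j=1}^n j/(m+1-j)$.

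The function $G(\pi)=-\log(1-\pi)-\pi-\pi^2$ vanishes at zero and has derivative $\pi(2\pi-1)/(1-\pi)$. It is therefore negative on $(0,\pi^*)$ and nonnegative on $[\pi^*,1)$, and $\pi^*>1/2$. Let $M=m+1$ and $n\ge\pi^*M$. The trapezoidal rule overestimates the integral of the convex function $u/(M-u)$, so
\[
\sum_{j=1}^n\frac{j}{M-j}
\ge\int_0^n\frac{u\,du}{M-u}+\frac{n}{2(M-n)}
\ge M\,G\Bigl(\frac nM\Bigr)+\frac{n^2}{M}+\frac nM
\ge\frac{n(n+1)}{m+1}\ge\frac{n^2}{m}.
\]

Finally, $\phi_n\le(b*y)_n\le b_1\{\kappa(m,n)-1\}$. If $n/m\to\pi\in(0,\pi^*)$, then $b_1\to\pi/(1-\pi)$, and convergence of Riemann sums gives $\phi_n\to-G(\pi)/\pi>0$. Hence $\liminf\kappa(m,n)>1$.
\end{proof}

\begin{proof}[Proof of part (iii)]
We first show that
\begin{equation}
\label{eq:elementary}
(1+1/n)^q(1-\alpha q/n)\ge1,\qquad 0\le q\le n-1,\quad\alpha\le3/5 .
\end{equation}
The logarithm of the left side is concave in $q$ and vanishes at $q=0$, so it suffices to check $q=n-1$. Keeping three terms of the binomial expansion bounds the left side there from below by
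\[
\Bigl(\frac52-\frac5{2n}+\frac1{n^2}\Bigr)\Bigl(\frac25+\frac3{5n}\Bigr)
=1+\frac{(n-1)(5n-6)}{10n^3}\ge1 .
\]

Set $\lambda_i=\xi_{n+1-\ell}$ if $H_i$ is the $\ell$th true null. Suppose that the position-dependent procedure makes $R$ rejections, of which $v\ge1$ are false. Let the $j$th false rejection occur at position $i$, and put $r=R_{i-1}$. Write the rank of $H_i$ among the true nulls as $n-v+j-q$, where $0\le q\le n-v$. Then $r+1\le R$ and $m-r\ge n+1-j$. Moreover, the number $i-r-1$ of earlier non-rejections is at least $n-v-q$. Hence
\[
\frac{Ri}{r+1}\ge R+(i-r-1)\ge n-q\ge(n+1-j)(1-q/n),
\]
and therefore
\[
\frac{\alpha R}{T_i}=\alpha\,\frac{Ri}{r+1}+(1-\alpha)\,\frac{R(m-r)}{r+1}\ge(n+1-j)(1-\alpha q/n).
\]
Since $\lambda_i=\xi_{v+1-j}(1+1/n)^q$, equations \eqref{eq:elementary} and \eqref{eq:geometric} give
\[
\alpha\sum_{i\in I_0}\lambda_i\frac{D_i}{T_i}\ge\frac1R\sum_{j=1}^v(n+1-j)\,\xi_{v+1-j}=\frac vR .
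\]
Lemma~\ref{lem:br} now proves the bound for $\alpha\le3/5$. For larger $\alpha$, we have $W\le1<(e-1)\alpha$.

Finally, multiply \eqref{eq:system} by $s$ and let $m\to\infty$ with $n$ fixed. The coefficients tend to $n+1-j$ and the right sides tend to $v$. The limiting triangular system is nonsingular, and by \eqref{eq:geometric} its solution is $\xi$. Thus $\kappa(m,n)\to(1+1/n)^n-1$. By part (i), letting $n\to\infty$ shows that $e-1$ cannot be lowered.
\end{proof}

\begin{proof}[Proof of part (iv)]
Take the distribution in Lemma~\ref{lem:reduction} and repeat each $p$-value $N$ times consecutively. The result lies in $\mathcal Q(Nm,Nn)$. Let $s\le r<m$. At horizon $Nm$, any position-dependent threshold that follows at least $Nr$ rejections is at least
\[
\frac{Nr\alpha}{Nm\alpha+N(m-r)}\ge\alpha'\theta(r),
\qquad \alpha'=\frac{s}{s+1}\cdot\frac{\alpha}{1+m\alpha}.
\]
The first $Ns$ hypotheses are rejected. By induction over the blocks, so are all copies of every hypothesis that the profile $\theta$ rejects at level $\alpha'$ in the original sequence. The FDP is thus at least that of $\theta$ at level $\alpha'$, whose expectation does not depend on $N$ and equals $\{\kappa(m,n)+o(1)\}\alpha'$.
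\end{proof}

\section{Proofs for the median-calibrated procedure}
\label{app:median}

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Put $c=e-1$ and $h=(m+1)/2$. The function $g$ in \eqref{eq:median} is positive and nonincreasing. It satisfies
\[
m-r\le g(r)\le\min\{m,\ c(m-r)\},
\]
and $g(r)=m-r$ for $r\le\lceil m/2\rceil-1$. These facts and \eqref{eq:sandwich} give (a), (b) and (c) by the induction described in Section~\ref{s:structures}. For (c), the induction runs until the position-dependent procedure has made $\lceil m/2\rceil$ rejections.

By Lemma~\ref{lem:reduction} and Theorem~\ref{thm:lp}(i), it remains to find, for each $n$, a feasible sequence with sum at most one.

\emph{Few true nulls: $cn\le h$.}
For $r\ge s$ we have $g(r)=c(m-r)$. Hence $b_j\ge c(n+1-j)/(s+v)$ for $j\le v$. By \eqref{eq:geometric}, $\xi/c$ is feasible and has sum less than one.

\emph{Many true nulls: $cn>h$.}
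We show that the constant sequence is feasible, that is, $\phi_v\le0$ for all $v$. If $s=0$, this follows from $b_1=m=n$. Assume $s\ge1$.

Regard $rg(r)$ as a continuous function of $r\in[0,m]$. On $[0,(m-1)/2]$ it equals $r(m-r)$, which is increasing. On the rest of the interval it equals $\min\{rh,\ cr(m-r)\}$, which is concave. It is therefore unimodal. Since $sg(s)\ge sn$, the set $\{r\ge s:\ rg(r)\ge sn\}$ is an interval starting at $s$. By \eqref{eq:increment}, the increments of $\phi$ are first nonpositive and then, if at all, positive. As $\phi_0=0$, it suffices to prove $\phi_n\le0$. Because $n^2=\sum_{j\le n}(2j-1)$, this is equivalent to
\[
\sum_{j=1}^na_j\ge0,\qquad a_j=\frac{m\,g(m-j)}{m+1-j}-(2j-1).
\]

Let $J=\lfloor h/c\rfloor$, so that $J<n$. For $j>J$ we have $g(m-j)=\max\{j,h\}$, and $a_j\ge0$ follows from the identities
\begin{align*}
mj-(2j-1)(m+1-j)&=(j-1)(2j-m-1)\ge0 &&(j\ge h),\\
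mh-(2j-1)(m+1-j)&=\tfrac12(m+1-2j)(m+2-2j)\ge0 &&(j<h).
\end{align*}
For $j\le J$ we have $g(m-j)=cj$ and $m/(m+1-j)\ge1+(j-1)/m$. Using $c>5/3$ and $c(J+1)>m/2$, we obtain
\begin{align*}
\sum_{j=1}^Ja_j
&\ge\frac{cJ(J+1)}2+\frac{c(J+1)J(J-1)}{3m}-J^2\\
&\ge\frac{5J(J+1)}6+\frac{J(J-1)}6-J^2=\frac{2J}3\ge0. \qedhere
\end{align*}
\end{proof}

\begin{proof}[Verification of Remark~\ref{rem:pltdn}]
Fix $i\in I_0$, and let $a=\tau_1<\cdots<\tau_L$ be the possible values of $T_i$. Following the telescoping argument of \citet{GGLS26}, put $u_l=\Pr(P_i\le\tau_l,\ T_i\ge\tau_l)/\tau_l$ and $u_{L+1}=0$. PLTDN, applied to $\{T_i\ge\tau_{l+1}\}$ when $l<L$, gives
\[
\Pr(P_i\le\tau_l,\ T_i=\tau_l)/\tau_l\le u_l-u_{l+1}.
\]
Hence $\E[D_i/T_i]\le u_1\le\alpha/(ma)$. The pathwise bound \eqref{eq:pathwise} at level $ma$, with a certificate of total weight at most one, now gives $\FDR\le\alpha$. Containment follows from $g\le m$.
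\end{proof}

\section{Proof of Theorem~\ref{thm:limits}}
\label{app:limits}

\begin{proof}
For (i), fix $n$ and use the distribution in Theorem~\ref{thm:position}(i). The position-dependent procedure rejects every false null, so any larger rejection set has at least the same FDP. Thus $\alpha\ge\{\kappa(m,n)+o(1)\}\beta$, which gives $\gamma\,\kappa(m,n)\le1$. Parts (i) and (iii) of Theorem~\ref{thm:position} show that $\max_n\kappa(m,n)$ is at most $e-1$ and tends to $e-1$.

For (ii), suppose that $\lceil m/2\rceil+2\le k\le m$. Put $s=k-2$ and $n=m-s$, so that $2\le n\le s$. Take the profile $\theta$ and $I=\{s+1,\ldots,m\}$. Let $\mathcal D'$ consist of the paths that reject the first $s$ hypotheses and exactly one or two others.

The paths with one false rejection force $\lambda_i\ge1/n$ for all $i\in I$. A solution of total weight at most one would therefore be constant, and the paths with two false rejections would require $\phi_2\le0$. But \eqref{eq:increment-theta} gives
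\[
\phi_2=\frac{s+1-n}{n(s+1)(s+2)}>0.
\]
Hence $K'>1$.

Take the distribution in $\mathcal Q(m,n)$ supplied by Lemma~\ref{lem:realize}, and put $\alpha'=\beta/(1+m\beta)$, so that $\alpha'/\alpha\to1$. Suppose that $D^{\alpha'}$ belongs to $\mathcal D'$ and has $v\in\{1,2\}$ false rejections. By \eqref{eq:sandwich}, the position-dependent procedure at level $\beta$ rejects the $s$ false nulls and then at least $v$ true nulls. Its first $k=s+2$ rejections therefore include at least $v$ true nulls, and the FDP of $\mathcal R_\alpha$ is at least $v/(s+v)=f_I(D^{\alpha'})$. By Lemma~\ref{lem:realize}, the FDR of $\mathcal R_\alpha$ is at least $\{K'+o(1)\}\alpha$. This exceeds $\alpha$ for small $\alpha$, a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benjamini and Hochberg(1995)]{BH95}
Y.~Benjamini and Y.~Hochberg. Controlling the false discovery rate: a practical and powerful approach to multiple testing. \emph{J. R. Stat. Soc. B}, 57:289--300, 1995.

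\bibitem[Benjamini and Yekutieli(2001)]{BY01}
Y.~Benjamini and D.~Yekutieli. The control of the false discovery rate in multiple testing under dependency. \emph{Ann. Statist.}, 29:1165--1188, 2001.

\bibitem[Blanchard and Roquain(2008)]{BR08}
G.~Blanchard and E.~Roquain. Two simple sufficient conditions for FDR control. \emph{Electron. J. Stat.}, 2:963--992, 2008.

\bibitem[Fisher(2024)]{Fisher24}
A.~Fisher. Online false discovery rate control for LORD++ and SAFFRON under positive, local dependence. \emph{Biom. J.}, 66, 2024. arXiv:2110.08161.

\bibitem[Garralda-Guillem(2000)]{GG00}
A.~I. Garralda-Guillem. Structure de d\'ependance des lois de valeurs extr\^emes bivari\'ees. \emph{C. R. Acad. Sci. Paris S\'er. I}, 330:593--596, 2000.

\bibitem[Gavrilov et~al.(2009)]{GBS09}
Y.~Gavrilov, Y.~Benjamini, and S.~K. Sarkar. An adaptive step-down procedure with proven FDR control under independence. \emph{Ann. Statist.}, 37:619--629, 2009.

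\bibitem[Goeman(2026)]{Goeman26}
J.~Goeman. A uniform improvement of the Benjamini--Hochberg procedure via e-closure. arXiv:2606.01854, 2026.

\bibitem[Grandhi et~al.(2026)]{GGLS26}
A.~Grandhi, W.~Guo, J.~M. Loh, and S.~Sarkar. False discovery rate control in ordered sequential testing: rejection-count and fallback procedures. arXiv:2611.20490, 2026.

\bibitem[Guo and Rao(2008)]{GR08}
W.~Guo and M.~B. Rao. On control of the false discovery rate under no assumption of dependency. \emph{J. Statist. Plann. Inference}, 138:3176--3188, 2008.

\bibitem[Heesen and Janssen(2015)]{HJ15}
P.~Heesen and A.~Janssen. Inequalities for the false discovery rate (FDR) under dependence. \emph{Electron. J. Stat.}, 9:679--716, 2015.

\bibitem[Javanmard and Montanari(2015)]{JM15}
A.~Javanmard and A.~Montanari. On online control of false discovery rate. arXiv:1502.06197, 2015.

\bibitem[Lynch et~al.(2017)]{LGSF17}
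G.~Lynch, W.~Guo, S.~K. Sarkar, and H.~Finner. The control of the false discovery rate in fixed sequence multiple testing. \emph{Electron. J. Stat.}, 11:4649--4673, 2017. Numbering as in arXiv:1611.03146.

\bibitem[Marshall and Olkin(1967)]{MO67}
A.~W. Marshall and I.~Olkin. A multivariate exponential distribution. \emph{J. Amer. Statist. Assoc.}, 62:30--44, 1967.

\bibitem[Ramdas(2026)]{Ramdas26}
A.~Ramdas. Anchored multiple testing: a transparent use of e-closure to improve FDR procedures. arXiv:2610.11279, 2026.

\bibitem[Sun and Wang(2026)]{SW26}
L.~Sun and R.~Wang. Admissibility and complete classes for false discovery rate control with e-values. arXiv:2607.14380, 2026.

\bibitem[Xu et~al.(2025)]{Xu25}
Z.~Xu, A.~Solari, L.~Fischer, R.~de~Heide, A.~Ramdas, and J.~Goeman. Bringing closure to false discovery rate control: a general principle for multiple testing. arXiv:2509.02517, 2025.

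\bibitem[Xu et~al.(2026)]{XFR26}
Z.~Xu, L.~Fischer, and A.~Ramdas. Improving online FDR procedures via online analogs of e-closure and compound e-values. arXiv:2603.24792, 2026.

\bibitem[Zrnic et~al.(2021)]{ZRJ21}
T.~Zrnic, A.~Ramdas, and M.~I. Jordan. Asynchronous online testing of multiple hypotheses. \emph{J. Mach. Learn. Res.}, 22(33):1--39, 2021.

\end{thebibliography}

\end{document}
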